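# “Trial and Error” in the Nursevendor Problem: Cycles and Costs of Staffing That Ignores Endogenous Absenteeism

Claude

*Autonomous unpublished manuscript*

When nurse absenteeism falls with the number of nurses scheduled, a unit that treats the absenteeism rate as a constant will keep revising its schedule as the observed rate moves. We ask how erratic and how costly this process can be in the nursevendor model of Green, Savin and Savva, assuming that rates are observed without sampling error. For a decreasing logit absenteeism curve we find an exact threshold. If a nurse scheduled alone is at least as likely to be present as absent, every cycle has length one or two, whatever the demand distribution and the wages. Otherwise, every greater length occurs for some demand distribution and wages. If the logit intercept is nonnegative and overtime costs at most four times the regular wage, staffing is eventually confined to two adjacent levels, even when the estimate is smoothed. Finally, for any non-increasing absenteeism curve, a self-consistent staffing level with absenteeism rate $g$ costs at most $1/(1-g)$ times the optimum, and this factor cannot be improved.

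## 1. Introduction and Literature Review

A nurse manager has to fix a schedule before knowing how many nurses will be needed and how many will come. A natural way to allow for absences is to measure the recent absenteeism rate, schedule as if that rate were permanent, and repeat. If nurses are more likely to stay away from thinly staffed shifts, this routine contains a feedback loop: each schedule changes the rate on which the next one is based.

Green et al. (2011, 2013) document such a dependence in an emergency department and build it into a newsvendor model with binomial attendance. They also define the routine just described, which they call myopic staffing with learning. Under a bound on the absenteeism curve, they show that its resting points do not exceed the optimal staffing level. They assume that a resting point exists and leave the dynamics aside. We refer throughout to their 2011 version. Later work on nurse absenteeism has addressed heterogeneous nurses (Wang and Gupta (2014)) and distributionally robust staffing (Ryu and Jiang (2019)).

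We ask what the routine can do when it does not come to rest. Can it wander through many staffing levels, and how much can it cost? The difficulty is that a higher absenteeism rate makes extra nurses more necessary but also makes each scheduled nurse less productive. The response to the observed rate is therefore not monotone, and its shape depends on the entire demand distribution.

The question belongs to a literature on decision makers who ignore their own effect on their data (Cooper et al. (2006), Esponda and Pouzo (2016)). Closest to us, Lee et al. (2012) study a newsvendor whose orders affect demand. They prove convergence under contraction or monotonicity conditions and show that the limit can be arbitrarily poor. Catalán (2026) computes the loss when demand responds linearly to orders, shows that it has no nontrivial distribution-free bound, and notes that integer decisions can cycle.

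In machine learning, Perdomo et al. (2020) prove that retraining converges for smooth, strongly convex losses and weak feedback. Recent work allows strong feedback by regularizing or normalizing affine updates (Hardt (2026)), or by establishing the stability of a mixture of the iterates of a no-regret algorithm (Farina and Perdomo (2026)). These results do not determine the cycles of our integer-valued, non-monotone response.

Our proofs borrow three ideas. One is the stochastic ordering of two binomial distributions (Klenke and Mattner (2010)). Another is that a distribution can be compared with a mixture by checking a single endpoint when the likelihood ratio has a suitable shape (Whitt (1985), Yu (2009)). The third is that limits on overshooting control the long-run behavior of a one-dimensional map (Coppel (1955), Cull (2007)).

We obtain three results. Each allows any demand distribution with finite mean, and the dynamic results assume that rates are observed without sampling error.

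1. For the logit curve $1/(1+e^{\alpha+\beta y})$ with $\beta>0$, cycles longer than two are impossible for all demand distributions and wages if and only if $\alpha+\beta\ge0$. Below this threshold, and for every decreasing probit curve, each length $r\ge3$ occurs for some demand distribution and wages (Proposition 1).

2. For the logit curve with $\alpha\ge0$, and with overtime costing at most four times the regular wage, staffing eventually varies by at most one nurse. This holds for every slope $\beta>0$ and every sequence of smoothing weights (Proposition 2).

3. For any non-increasing curve, the fraction of cost that a unit at a resting point could save by accounting for endogeneity is at most the absenteeism rate it observes. The bound is sharp for curves that tend to zero (Proposition 3). In the setting of the second result, a unit that keeps learning obeys the same bound up to the wage of one nurse (Corollary 1).

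Section 2 describes the model, Section 3 presents the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Staffing by Trial and Error: The Model

A shift requires $T$ nurses, where $T$ is a nonnegative integer random variable with finite mean and $\bar F(j)=\mathrm{Prob}(T>j)$. Each scheduled nurse costs $w_r>0$ whether present or not. Each unit of shortage is covered by overtime at cost $w_e>w_r$. We write $c=w_r/w_e$ for the cost ratio.

If $y$ nurses are scheduled, each is absent with probability $\gamma(y)\in(0,1)$, independently of the others and of $T$. We always assume that $\gamma$ is non-increasing. The leading case is the logit curve

$$\gamma(y)=\frac1{1+e^{\alpha+\beta y}},\qquad\beta>0.\tag{1}$$

Green et al. (2011) work with $\alpha\ge0$ and estimate $\alpha=1.533$, $\beta=0.092$.

Let $B(k,p)$ denote a binomial random variable with $k$ trials and success probability $p$. The expected cost of scheduling $k$ nurses at a fixed rate $g$, and the true cost of scheduling $y$ nurses, are

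$$V(k,g)=w_rk+w_e\,\mathbf E\big[(T-B(k,1-g))^+\big],\qquad W(y)=V(y,\gamma(y)).\tag{2}$$

The function $V$ is non-decreasing in $g$. We denote the largest minimizer of $W$ by $y^*$.

An additional nurse reduces the shortage exactly when she is present and the others fall short. Hence

$$V(k,g)-V(k+1,g)=w_e\Big[(1-g)\,\mathbf E\bar F(B(k,1-g))-c\Big].\tag{3}$$

This difference is non-increasing in $k$. As in Proposition 1 of Green et al. (2011), $V(\cdot,g)$ is therefore convex, with smallest minimizer

$$b(g)=\min\big\{k\ge0:\ (1-g)\,\mathbf E\bar F(B(k,1-g))\le c\big\}.\tag{4}$$

Their trial-and-error process is

$$y_{n+1}=f(y_n),\qquad f(y)=b(\gamma(y)).\tag{5}$$

A level is *self-consistent* if $f(y)=y$. A *cycle of length $r$* is a periodic orbit of $f$ with $r$ distinct elements. For $g\le\bar g<1$, the left-hand side of the inequality in (4) is at most $\mathbf E\bar F(B(k,1-\bar g))$, which tends to zero as $k$ grows. Thus $b$ is bounded on $(0,\bar g]$, and every trajectory of (5) ends in a cycle.

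We also consider a manager who smooths the estimate:

$$y_n=b(g_n),\qquad g_{n+1}=(1-\theta_n)g_n+\theta_n\gamma(y_n),\tag{6}$$

with arbitrary $g_0\in(0,1)$ and weights $\theta_n\in[0,1]$. Taking $\theta_n=1$ gives (5). Constant weights give exponential smoothing, and $\theta_n=1/(n+1)$ gives the average of all past rates.

A self-consistent level can fail to exist in quite ordinary conditions.

**Example 1.** Take the estimated parameters, $T\equiv11$, and double-time pay, so that $c=1/2$. Then $f(y)\ge11$ for all $y$. A twelfth nurse is scheduled exactly when $p(1-p^{11})>1/2$, where $p=1-\gamma(y)$. This expression is about $0.523$ at $y=11$ and $0.497$ at $y=12$, and it decreases thereafter. At $y=11$, the corresponding value for a thirteenth nurse is about $0.20$. So no level is self-consistent, and the unit alternates between 11 and 12.

## 3. Endogenous Absenteeism: Long-Run Outcomes of Trial and Error

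### 3.1. Cycle Length: Period Two vs. Arbitrary Periods

Our first result uses a single condition on the absenteeism curve:

$$\gamma(y)^{1/(y-1)}\ \text{ is non-decreasing for }y\ge2.\tag{7}$$

It holds, for example, for every log-convex curve, because $-\log\gamma$ is then concave and positive.

**Proposition 1.** *a) Under (7), every cycle of (5) has length one or two, for every demand distribution and every cost ratio.*

*b) The logit curve (1) satisfies (7) if $\alpha+\beta\ge0$. If $\alpha+\beta<0$, then for every $r\ge3$ there are a bounded demand distribution and a cost ratio for which (5) has a cycle of length $r$.*

*c) Let $\gamma(y)=1-\Phi(\alpha+\beta y)$, where $\Phi$ is the standard normal distribution function, $\alpha$ is arbitrary and $\beta>0$. For every $r\ge3$ there are a bounded demand distribution and a cost ratio for which (5) has a cycle of length $r$.*

The threshold $\alpha+\beta\ge0$ says that $\gamma(1)\le1/2$. It covers every logit curve considered by Green et al. (2011), however steep. Part c) shows that the tail of the curve matters. Logit and probit gave nearly identical estimates in their study, but only the logit model has a guarantee that is uniform over demand and wages.

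Part a) rests on two restrictions on how far the unit can fall back after raising its staffing level.

**Lemma 1.** *Assume (7) and let $y<z$ be staffing levels.*

*a) If $f(y)\ge z$, then $f(z)\ge y$.*

*b) If $f(y)>z$, and $f(v)>y$ for some $v>z$, then $f(z)>y$.*

Below the threshold, a longer cycle can arise even with deterministic demand.

**Example 2.** Let $T\equiv1$, $c=1/10$, $\alpha=-\log56$ and $\beta=\log8$. The rates at levels $1,2,3$ are $7/8$, $7/15$ and $7/71$, and $b(g)=\min\{k:(1-g)g^k\le1/10\}$. The process follows the cycle $1\to2\to3\to1$.

### 3.2. Cycle Width: Settling to Within One Nurse

A cycle of length two could still involve large swings, and Proposition 1 says nothing about smoothing. A mild restriction on wages resolves both issues.

**Proposition 2.** *Consider the logit curve (1) with $\alpha\ge0$, and let $w_r/w_e\ge1/4$. For every demand distribution, every $g_0$ and every sequence of weights in (6), there is an integer $m$ such that $y_n\in\{m,m+1\}$ for all sufficiently large $n$.*

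The wage condition includes time-and-a-half and double-time pay. Within this range, the oscillation in Example 1 is as wide as any can be. In particular, either a self-consistent level exists or two adjacent levels are best responses to each other.

The proof uses the following property, in which (1) and $f=b\circ\gamma$ are extended to real arguments.

**Lemma 2.** *Under the assumptions of Proposition 2, if real numbers $x,x'$ satisfy $f(x')\le x<x'\le f(x)$, then $f(x)\le f(x')+1$.*

Some restriction on wages is necessary.

**Example 3.** Let $\alpha=0$, $\beta=\log5$ and $c=0.09$. Let $T=3$ with probability $1/12$ and $T=1$ otherwise. At $g=\gamma(1)=1/6$, the left-hand side of the inequality in (4) is about $0.0907$ for $k=2$ and $0.033$ for $k=3$. At $g=\gamma(3)=1/126$, it is about $0.0899$ for $k=1$. The unit therefore alternates between 1 and 3. Here $y^*=2$, so it overstaffs in every second period.

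### 3.3. Myopic Cost vs. Optimal Cost

We now bound the loss from ignoring endogeneity by a quantity that the unit observes.

**Proposition 3.** *a) Let $\gamma$ be any non-increasing curve, and let $y$ minimize $V(\cdot,\gamma(y))$, as every self-consistent level does. Then $y\le y^*$ and*

$$W(y)\ \le\ W(y^*)+\frac{\gamma(y)}{1-\gamma(y)}\,w_ry^*\ \le\ \frac{W(y^*)}{1-\gamma(y)}.\tag{8}$$

*b) Suppose that $\gamma(k)\to0$ as $k\to\infty$. Fix any level $y$ and any cost ratio $c<1-\gamma(y)$. The supremum of $W(y)/W(y^*)$ over the demand distributions for which $y$ is self-consistent equals $1/(1-\gamma(y))$.*

The inequality $y\le y^*$ is the conclusion of Proposition 3 of Green et al. (2011), obtained here without their condition (27) or the logit form. For the logit curve, the factor in (8) is $1+e^{-\alpha-\beta y}$. With the estimated parameters, a self-consistent level of 11 nurses costs at most 7.9% more than the optimum, and no self-consistent level costs over 21.6% more.

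Green et al. (2011) report a cost gap of 26% for a steep curve whose rate, averaged over staffing levels, is 9%. By (8), such a gap is possible only at a level where the rate itself exceeds 20%. A steep curve cannot cause a large loss at a self-consistent level with low absenteeism.

The bound extends to units that never come to rest.

**Corollary 1.** *Under the assumptions of Proposition 2, suppose that $\sum_n\theta_n=\infty$, and let $m$ be the smallest level used infinitely often. For all sufficiently large $n$,*

$$y_n\le y^*\qquad\text{and}\qquad W(y_n)\le\frac{W(y^*)}{1-\gamma(m)}+w_r.\tag{9}$$

## 4. Discussion

In the logit model with $\alpha\ge0$ and $w_e\le4w_r$, trial and error behaves predictably however strong the endogeneity is. A unit that keeps updating its estimate settles to within one nurse and eventually stops overstaffing. Its loss is controlled by its own absenteeism rate, up to one wage. A manager can therefore bound the value of estimating the absenteeism curve before attempting to do so.

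Several limitations remain. We have not found the smallest cost ratio for which Proposition 2 holds; our results place it between $0.09$ and $1/4$. The general construction of long cycles uses very small cost ratios, so it establishes the exactness of the threshold and does not suggest that such cycles are common. Our processes use the true rate at the level just chosen, which approximates a unit that keeps each schedule for many shifts, and we do not analyze sampling error. Finally, the cost bounds concern the wage bill (2) and do not measure effects on the quality of care.

## Appendix

### Notation and Preliminary Facts

We normalize $w_e=1$, so that $w_r=c$. Write $\gamma_y=\gamma(y)$, $p_y=1-\gamma_y$ and $\omega_y=\gamma_y/p_y$. The function $h(j)=\bar F(j)/c-1$ is non-increasing, and (4) gives

$$b(g)>k\iff\mathbf Eh(B(k,1-g))>\frac g{1-g}.\tag{A1}$$

Taking $k=0$ shows that

$$b(g)=0\ \text{ and }\ g'\ge g\quad\Longrightarrow\quad b(g')=0.\tag{A2}$$

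Let $\le_{st}$ denote the usual stochastic order. By Theorem 1(a) of Klenke and Mattner (2010), for $g,g'\in(0,1)$,

$$k\le k'\ \text{ and }\ g^k\ge(g')^{k'}\quad\Longrightarrow\quad B(k,1-g)\le_{st}B(k',1-g').\tag{A3}$$

The case $k=0$ is trivial. We also use the elementary inequality

$$1+e^{tu}\le(1+e^u)^t\qquad\text{for }t\ge1.\tag{A4}$$

The proofs of the lemmas do not use the propositions.

### Proof of Proposition 1

*Part a).* Take a cycle of length at least two. Let $m$ be its smallest element, and let $z>m$ be the element with $f(z)=m$. Following the cycle from $m$ to $z$, we meet an element $y$ with $y<z\le f(y)$. Lemma 1a) gives $m=f(z)\ge y$. Hence $y=m$ and $f(m)\ge z$.

Suppose that $v=f(m)>z$. Since $z$ is the only element of the cycle mapped to $m$, we have $f(v)>m$. Lemma 1b) then gives $f(z)>m$, a contradiction. So $f(m)=z$, and the cycle has length two.

*Part b), the case $\alpha+\beta\ge0$.* Let $2\le y<z$ and $t=(z-1)/(y-1)$. Then $\alpha+\beta z\le t(\alpha+\beta y)$. By (A4), $\gamma_z\ge\gamma_y^t$, which is (7).

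*Parts b) and c), construction of a cycle.* Fix $r\ge3$. For integers $2\le m<z$, put

$$v=z+r-2,\qquad\bar\omega_y=\frac{\omega_y+\omega_{y+1}}2,\qquad\tau=\min_{z\le y\le v}(\omega_y-\bar\omega_y),\qquad K=\omega_m\gamma_m^{1/2-v}.$$

We show below that $m$ and $z$ can be chosen so that

$$\omega_m\gamma_m^{1/2}+\omega_z\le\omega_m,\qquad K\gamma_z^{m-1}\ge\omega_z,\qquad K\gamma_z^m+v\gamma_z\omega_z\le\tau.\tag{A5}$$

Given such a choice, define

$$h(j)=K\,\mathbf 1\{j=0\}+\bar\omega_{\max(j+1,z)}\quad(0\le j\le v),\qquad h(j)=-1\quad(j>v).$$

This function is non-increasing. It arises from the cost ratio $c=1/(1+h(0))$ and the bounded demand distribution with $\bar F=c(1+h)$.

Let $H(k,y)=\mathbf Eh(B(k,p_y))$. For $k\le v$ we have $K\gamma_y^k<H(k,y)\le K\gamma_y^k+\bar\omega_z$. Therefore (A5) gives

$$H(v-1,m)>\omega_m\ge H(v,m),\qquad H(m-1,z)>\omega_z\ge H(m,z).$$

By (A1), $f(m)=v$ and $f(z)=m$.

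Now let $z<y\le v$. Then $H(y-2,y)\ge h(y-2)\ge\bar\omega_{y-1}>\omega_y$. Since $\mathrm{Prob}(B(y-1,p_y)<y-1)\le v\gamma_z$, we also have

$$H(y-1,y)\le K\gamma_z^m+v\gamma_z\omega_z+\bar\omega_y\le\omega_y.$$

Thus $f(y)=y-1$. The orbit $m\to v\to v-1\to\cdots\to z\to m$ is a cycle of length $r$.

*Verification of (A5).* Put $\lambda_y=-\log\gamma_y$ and $\Lambda=(m-1)\lambda_z-(v-\frac32)\lambda_m$. As $m\to\infty$, we have $K\gamma_z^m/\omega_z=e^{-\Lambda+o(1)}$. Since $\lambda_z\ge\lambda_m\to\infty$, (A5) holds for large $m$ provided that

$$\Lambda=\tfrac12\lambda_m+o(\lambda_m),\qquad\log v+\log(\omega_z/\tau)=o(\lambda_m),\qquad\omega_z/\omega_m\to0.\tag{A6}$$

For the logit curve with $\alpha+\beta<0$, let $a=-\alpha/\beta>1$ and take $z=m+\lceil(r-2)m/(a-1)\rceil$. Here $\lambda_y=\beta(y-a)+O(e^{-\beta y})$, so

$$\Lambda/\beta=(a-1)(z-m)-(r-\tfrac52)m+O(1)=m/2+O(1).$$

The ratio $\omega_z/\tau$ is constant, $v=O(m)$, and $z-m\to\infty$. This proves (A6).

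For the probit curve, take $z=m+r-2$. The normal tail estimate gives $\lambda_y=(\alpha+\beta y)^2/2+\log y+O(1)$. Thus $\lambda_z-\lambda_m=(r-2)\beta^2m+O(1)$, and

$$\Lambda=(m-1)(\lambda_z-\lambda_m)-(2r-\tfrac92)\lambda_m=\beta^2m^2/4+O(m).$$

Moreover, $\omega_{y+1}/\omega_y\to0$, so $\tau\ge\omega_v/4$ for large $m$ and $\log(\omega_z/\tau)=O(m)$. Again (A6) holds. □

### Proof of Lemma 1

For $y=0$, part a) is trivial and part b) follows from (A2). Let $y\ge1$. Then

$$\gamma_y^{z-1}\le\gamma_z^{y-1},\tag{A7}$$

by (7) if $y\ge2$ and trivially if $y=1$.

*Part a).* By (A3) and (A7), $B(y-1,p_z)\le_{st}B(z-1,p_y)$. Since $f(y)>z-1$,

$$\mathbf Eh(B(y-1,p_z))\ge\mathbf Eh(B(z-1,p_y))>\omega_y\ge\omega_z.$$

Hence $f(z)>y-1$.

*Part b).* Choose $\eta\in[0,1]$ with $\omega_z=\eta\omega_y+(1-\eta)\omega_v$. Let $M$ be distributed as $B(z,p_y)$ with probability $\eta$ and as $B(y,p_v)$ otherwise. The hypotheses and (A1) give $\mathbf Eh(M)>\omega_z$. It is therefore enough to show that $Y=B(y,p_z)$ satisfies $Y\le_{st}M$.

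We first compare the probabilities of zero, and claim that

$$\eta\gamma_y^z+(1-\eta)\gamma_v^y\le\gamma_z^y.\tag{A8}$$

Suppose that $\gamma_z\le1-1/y$. By (A7),

$$\gamma_y^z=\omega_yp_y\gamma_y^{z-1}\le\omega_yp_z\gamma_z^{y-1}.$$

The function $(1-g)g^{y-1}$ increases on $[0,1-1/y]$, so

$$\gamma_v^y=\omega_vp_v\gamma_v^{y-1}\le\omega_vp_z\gamma_z^{y-1}.$$

Averaging these inequalities with weights $\eta$ and $1-\eta$ gives (A8).

Suppose instead that $\gamma_z>1-1/y$, that is, $\omega_z>y-1$. The function $\phi(\omega)=(\omega/(1+\omega))^y$ is convex up to $(y-1)/2$ and concave afterwards. Its tangent at $\omega_z$ lies above it on the concave part. At zero the tangent equals $\phi(\omega_z)(1-yp_z)\ge0=\phi(0)$, so it lies above $\phi$ on the convex part as well. Hence

$$\eta\phi(\omega_y)+(1-\eta)\phi(\omega_v)\le\phi(\omega_z).$$

Since $\gamma_y^z\le\gamma_y^y=\phi(\omega_y)$, (A8) follows.

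Now let $R(j)=\mathrm{Prob}(M=j)/\mathrm{Prob}(Y=j)$ for $0\le j\le y$. It is a nonnegative combination of two positive sequences, whose successive ratios are

$$\frac{z-j}{y-j}\cdot\frac{\omega_z}{\omega_y}\qquad\text{and}\qquad\frac{\omega_z}{\omega_v}.$$

Both ratios are non-decreasing in $j$. Both sequences are thus log-convex, and $R$ is convex. By (A8), $R(0)\le1$, so $\{j:R(j)\le1\}$ is an initial segment of $\{0,\dots,y\}$. Consequently, $\mathrm{Prob}(Y=j)-\mathrm{Prob}(M=j)$ is nonnegative on an initial segment of the nonnegative integers and nonpositive afterwards. These differences sum to zero, so all their partial sums are nonnegative. This means that $Y\le_{st}M$. □

### Proof of Proposition 2

Define the real *position* $x_n$ by $g_n=\gamma(x_n)$. Then $y_n=f(x_n)$, and $x_{n+1}$ lies between $x_n$ and $y_n$, endpoints included. The levels $y_n$ are bounded because $g_n\le\max(g_0,\gamma_0)<1$.

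For each $k$, the bracket in (3) is a polynomial in $g$ that equals $-c$ at $g=1$. It has finitely many zeros, so its sign is eventually constant along any monotone sequence of rates. Only finitely many $k$ matter, and we obtain the following fact.

**(M)** *Along any subsequence on which $x_n$ is monotone, $y_n$ is eventually constant.*

Let $m$ be the smallest level used infinitely often. After discarding an initial segment, $y_n\ge m$ for all $n$. Call a time *low* if $y_n=m$ and *high* if $y_n\ge m+2$. Suppose that there are infinitely many high times.

If $x_n<m$ for all $n$, the positions are non-decreasing, contrary to (M). Once a position is at least $m$, all later ones are too. We may thus assume that $x_n\ge m$ for all $n$.

Let $i$ be a high time, $j$ the first low time after $i$, and $k$ the first high time after $j$. We claim that $x_j<x_i$. Equality is impossible because $y_j\ne y_i$. Suppose that $x_j>x_i$.

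- If $x_j\le m+2$, put $l=i$.
- If $x_j>m+2$, let $l$ be the last time in $[i,j)$ with $x_l<x_j$. Then $x_j\le x_{l+1}\le y_l$.

In both cases $f(x_j)=m\le x_l<x_j\le f(x_l)$ and $f(x_l)\ge m+2$. This contradicts Lemma 2 and proves the claim.

All levels used in $[i,j)$ are at least $m+1$, so $x_j\ge\min(x_i,m+1)$. Since $x_j<x_i$, this gives $x_j\ge m+1$. All levels used in $[j,k)$ are at most $m+1$, so $x_k\le\max(x_j,m+1)=x_j$. Repeating the argument from time $k$ produces an infinite sequence of alternately high and low times with non-increasing positions. This contradicts (M). □

### Proof of Lemma 2

We need an approximate version of (A3).

**Lemma A1.** *Let $m\ge1$ and $0<u\le u'\le u(m+2)/m$. Put*

$$\omega=e^{-u},\quad\omega'=e^{-u'},\quad p=\frac1{1+\omega},\quad p'=\frac1{1+\omega'},\quad\epsilon=\frac{\omega-\omega'}{3-\omega'}.$$

*For every non-increasing function $h$,*

$$\mathbf Eh(B(m+1,p))\le\epsilon\,h(0)+(1-\epsilon)\,\mathbf Eh(B(m,p')).\tag{A9}$$

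*Proof.* The case $u'=u$ is trivial, so let $u<u'$.

*Step 1: large rates.* Suppose that $\omega\ge1/2$. The function $\lambda(u)=\log(1+e^u)$ is increasing and convex. Also $\lambda(3u)\le2\lambda(u)$, because $1+x^3\le(1+x)^2$ for $0\le x\le2$. Hence

$$m\lambda(u')\le m\lambda(u+2u/m)\le(m-1)\lambda(u)+\lambda(3u)\le(m+1)\lambda(u).$$

By (A3), $B(m,p')\le_{st}B(m+1,p)$, which implies (A9).

From now on let $\omega<1/2$. Put $g=1-p$, $\rho=\omega'/\omega$ and $\sigma=1-\rho$. Then

$$\epsilon\ge\omega\sigma/3,\qquad p/p'=1-g\sigma.\tag{A10}$$

Let $A=B(m+1,g)$ and $A'=B(m,1-p')$ count absences, and define

$$D_d=\mathrm{Prob}(A\ge d+1)-(1-\epsilon)\,\mathrm{Prob}(A'\ge d),\qquad0\le d\le m.$$

It suffices to show that $D_d\le\epsilon$ for all $d$. Indeed, this says that $B(m+1,p)$ stochastically dominates a variable that is $0$ with probability $\epsilon$ and $B(m,p')$ otherwise. Clearly $D_0\le\epsilon$.

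*Step 2: $d=1$.* The inequality $D_1\le\epsilon$ is equivalent to $(1-g\sigma)^m(1+mg)\ge1-\epsilon$. By Bernoulli's inequality, the left-hand side is at least $1-mg\sigma(mg-\rho/\sigma)$. By (A10), it is enough to show that

$$mp\,(mg-\rho/\sigma)\le1/3.\tag{A11}$$

For $m=1$, the left-hand side is at most $pg\le1/4$.

For $m=2$, we have $\rho\ge\omega$, so $\rho/\sigma\ge g/(1-2g)\ge g+2g^2$. The left-hand side is then at most $2g(1-2g)\le1/4$.

For $m\ge3$, put $x=e^{u/3}$. Since $m(e^{2u/m}-1)$ decreases in $m$,

$$\frac{mg\sigma}\rho\le mg\,(e^{2u/m}-1)\le\frac{3(x^2-1)}{x^3+1}=1-\frac{(x-2)^2}{x^2-x+1}\le1.$$

The left-hand side of (A11) is therefore nonpositive.

*Step 3: a consequence of failure.* Suppose that some $D_d$ exceeds $\epsilon$, and choose $d$ to maximize $D_d$. Then $2\le d\le m$. Let $\ell(i)=\mathrm{Prob}(A=i+1)/\mathrm{Prob}(A'=i)$. From $D_{d-1}\le D_d$ we get $\ell(d-1)\le1-\epsilon$. Also

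$$\frac{\ell(i)}{\ell(i-1)}=\frac i{(i+1)\rho}\le\frac1\rho.$$

Thus $(1-\epsilon)\mathrm{Prob}(A'=d+k-1)\ge\rho^k\,\mathrm{Prob}(A=d+k)$ for $k\ge1$, and

$$\epsilon<D_d\le\sum_{k\ge1}(1-\rho^k)\,\mathrm{Prob}(A=d+k)\le\sigma\,\mathbf E(A-d)^+.$$

Dividing by $\omega\sigma$ and using (A10), we obtain

$$\frac13<p^m\omega^d\,Q,\qquad\text{where }Q=\frac1{1+\omega}\sum_{k\ge1}k\binom{m+1}{d+k}\omega^{k-1}.\tag{A12}$$

*Step 4: a bound on $p^m\omega^d$.* Let $\pi(\xi)=\binom md e^{-d\xi}(1+e^{-\xi})^{-m-1}$. The derivative of $\mathrm{Prob}\big(B(m,1/(1+e^\xi))\ge d\big)$ with respect to $\xi$ is $-d\,\pi(\xi)$. Conditioning on one trial gives $\mathrm{Prob}(A\ge d+1)=\mathrm{Prob}(B(m,g)\ge d)-\pi(u)$. Since $D_d>\epsilon$,

$$0<\mathrm{Prob}(A\ge d+1)-\mathrm{Prob}(A'\ge d)=d\int_u^{u'}\pi(\xi)\,\mathrm d\xi-\pi(u).$$

The function $\log\pi$ is concave, with slope $(m+1)g-d$ at $u$. Bounding it by its tangent and using $u'-u\le2u/m$ gives

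$$1<t\int_0^1e^{(s-t)\xi}\,\mathrm d\xi,\qquad\text{where }s=\frac{2(m+1)ug}m,\quad t=\frac{2ud}m.\tag{A13}$$

Here $s\le3u/(1+e^u)<1$. If $t\le s$, the right-hand side of the inequality in (A13) is at most $te^{1-t}\le1$. So $t>s$, and (A13) becomes $te^{-t}<se^{-s}$. Since $xe^{-x}$ increases on $[0,1]$, this forces $t>1$.

Let $L=-\log s>0$. The inequality $\log(1+L)\ge1-e^{-L}$ gives $se^{-s}\le(1+L)e^{-1-L}$. Since $xe^{-x}$ decreases on $[1,\infty)$, we get $t>1+L$, that is, $e^{-t}<s/e$. As $\omega^d=e^{-tm/2}$,

$$p^m\omega^d<\Big(\frac{m+1}m\cdot\frac{2ugp^2}e\Big)^{m/2}<\Big(0.14\,\frac{m+1}m\Big)^{m/2}=:\Pi_m.\tag{A14}$$

The last step uses $ugp^2<0.19$. To verify this, note that $ugp^2$ is log-concave in $u$. Its logarithmic derivative $1/u-1+3g$ lies in $(0,0.016)$ at $u=1.75$ and is negative at $u=1.8$. Its value at $1.75$ is below $0.1881$, so its maximum is below $0.1881e^{0.0008}<0.19$.

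*Step 5: a bound on $Q$.* For $m\le6$ and $d\ge2$, we have $\binom{m+1}{d+k}\le\binom{m+1}{2+k}$ for all $k\ge1$. We may therefore bound $Q$ by its value at $d=2$. This is a convex polynomial in $\omega$ divided by $1+\omega$. It is quasi-convex, so its maximum on $[0,1/2]$ is at an endpoint. We obtain the following upper bounds.

| $m$ | Polynomial | $Q$ | $\Pi_m$ | $\Pi_mQ$ |
|---|---|---|---|---|
| 2 | $1$ | 1 | 0.21 | 0.21 |
| 3 | $4+2\omega$ | 4 | 0.0807 | 0.323 |
| 4 | $10+10\omega+3\omega^2$ | 10.5 | 0.0307 | 0.323 |
| 5 | $20+30\omega+18\omega^2+4\omega^3$ | 26.7 | 0.0116 | 0.310 |
| 6 | $35+70\omega+63\omega^2+28\omega^3+5\omega^4$ | 59.8 | 0.0044 | 0.264 |

For $m\ge7$, we have $\Pi_m\le0.4^m$. Every coefficient $\binom{m+1}j$ is at most $70\cdot2^{m-7}$, and

$$\frac1{1+\omega}\sum_{k\ge1}k\omega^{k-1}=\frac1{(1+\omega)(1-\omega)^2}\le\frac83.$$

Hence $\Pi_mQ\le\frac83\cdot70\cdot0.4^7<0.31$. In all cases $\Pi_mQ<1/3$, which contradicts (A12) and (A14). This proves Lemma A1.

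We can now prove Lemma 2. Let $m=f(x')$ and $z=f(x)$, and suppose that $z\ge m+2$. By (A2), $m\ge1$. Put $u=\alpha+\beta x$ and $u'=\alpha+\beta x'$. Since $\alpha\ge0$ and $m\le x<x'\le z$, we have $0<u<u'\le uz/m$. Define

$$\tilde u=\min\Big(u',\ \frac{z-1}{m+1}\,u\Big).$$

Because $z/(z-1)\le(m+2)/(m+1)$, we have $u\le\tilde u\le u'\le\tilde u(m+2)/m$.

Write $P(u)=1/(1+e^{-u})$. By (A3) and (A4), $B(m+1,P(\tilde u))\le_{st}B(z-1,P(u))$. Apply Lemma A1 to the pair $\tilde u,u'$, and use (A1) and $h(0)\le1/c-1\le3$. This gives

$$\begin{aligned}
e^{-\tilde u}\le e^{-u}&<\mathbf Eh(B(z-1,P(u)))\le\mathbf Eh(B(m+1,P(\tilde u)))\\
&\le3\epsilon+(1-\epsilon)\,\mathbf Eh(B(m,P(u')))\\
&\le3\epsilon+(1-\epsilon)e^{-u'}=e^{-\tilde u},
\end{aligned}$$

a contradiction. □

### Proof of Proposition 3

*Part a).* We first show that if $y$ minimizes $V(\cdot,g)$ and $k>y$, then

$$V(y,g)\le V(k,0)+\frac g{1-g}\,ck\le\frac{V(k,0)}{1-g}.\tag{A15}$$

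Let $p=1-g$ and $N=B(y,p)$. We claim that for every integer $t\ge0$,

$$\mathbf E(t-N)^+\le(k-py)\,\mathrm{Prob}(N<t)+(t-k)^+.\tag{A16}$$

The case $t=0$ is trivial. If $t>y$, the left-hand side is $t-py$ and the probability is one, so (A16) holds.

If $1\le t\le y$, then $N<t$ means that at least $j=y-t+1$ nurses are absent. Inspect the nurses in a fixed order. On this event, $t-N$ equals one plus the number of absences after the $j$th. Given the position of the $j$th absence, that number has mean at most $gy$. Thus $\mathbf E[t-N\mid N<t]\le1+gy\le k-py$, which proves (A16).

By (3), the optimality of $y$ gives $\mathrm{Prob}(N<T)\le c/p$. Averaging (A16) over $T$ yields

$$V(y,g)\le cy+(k-py)\frac cp+\mathbf E(T-k)^+=V(k,0)+\frac gp\,ck.$$

Since $ck\le V(k,0)$, (A15) follows.

Now take $g=\gamma_y$. For $k<y$,

$$W(k)=V(k,\gamma_k)\ge V(k,\gamma_y)\ge V(y,\gamma_y)=W(y),$$

so $y\le y^*$. If $f(y)=y$, the second inequality is strict, and no minimizer of $W$ is below $y$. When $y=y^*$, (8) is immediate. When $y<y^*$, it follows from (A15) with $k=y^*$, because $cy^*\le V(y^*,0)\le W(y^*)$.

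*Part b).* Let $p=p_y$ and $t>y$. Set $\bar F(j)=s_0$ for $j<y$, $\bar F(j)=s_1$ for $y\le j<t$, and $\bar F(j)=0$ for $j\ge t$. If $y=0$, take $s_1=c/p$. If $y\ge1$, take $s_1<c/p<s_0\le1$ with

$$s_0(1-p^y)+s_1p^y=c/p.$$

Since $c<p$, this is possible with $s_1$ arbitrarily close to $c/p$. By (4), $f(y)=y$. Moreover,

$$W(y)\ge s_1(t-y),\qquad W(y^*)\le W(t)\le t(c+\gamma_t).$$

Letting $t\to\infty$ and then $s_1\to c/p$ shows that the supremum is at least $1/p$. Part a) gives the reverse inequality. □

### Proof of Corollary 1

Suppose first that $y_n=m$ for all large $n$. Since $\sum\theta_n=\infty$, we have $g_n\to\gamma_m$. By continuity, $m$ minimizes $V(\cdot,\gamma_m)$, and Proposition 3a) applies.

Otherwise, by Proposition 2, only $m$ and $m+1$ are eventually used, and both are used infinitely often. From then on, the positions $x_n$ move monotonically while outside $[m,m+1]$, and they cannot leave this interval once inside. By (M), they enter it. The difference $V(m,g)-V(m+1,g)$ therefore takes both a positive and a nonpositive value on $[\gamma_{m+1},\gamma_m]$, and it vanishes at some $\tilde g$ in this interval. By convexity, both $m$ and $m+1$ minimize $V(\cdot,\tilde g)$.

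For $k\le m$,

$$W(k)\ge V(k,\tilde g)\ge V(m+1,\tilde g)\ge W(m+1),$$

so $y^*\ge m+1$. Applying (A15) with $y=m$ and $k=y^*$ gives

$$W(m+1)\le V(m,\tilde g)\le\frac{W(y^*)}{1-\gamma_m}.$$

Finally, raising the rate from $\tilde g$ to $\gamma_m$ adds $m(\gamma_m-\tilde g)$ expected absences, each costing at most one. Let $u=\alpha+\beta m\ge\beta m$. The slope of (1) has magnitude $\beta\gamma(1-\gamma)$, which decreases on $[m,m+1]$. Hence

$$W(m)-V(m,\tilde g)\le m(\gamma_m-\gamma_{m+1})\le\beta m\gamma_mp_m\le\frac u{2+2\cosh u}\le\frac u{4+u^2}\le\frac14\le c.$$

This proves (9). □
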